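# Turning an Ensemble of Generators into a Conditional GAN: The Cost Depends on the Parity of the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional GAN (cGAN) is an ensemble of generators that share everything except one bias vector. We study the converse: how large must a cGAN be to match an arbitrary ensemble of $K$ generators with the same depth and latent dimension? For wide, fully connected ReLU generators with $H$ hidden layers, the answer depends on the parity of $H$. If $H$ is odd, the cGAN needs asymptotically as many parameters as the ensemble. If $H$ is even, it needs at least $(1+K^{2/H})/2$ times as many, and this factor is exact whenever $K^{2/H}$ is an integer. The lower bound allows unbounded weights and asks only that the generated distributions converge weakly. It follows from a theorem on individual layers: after the first, each weight matrix of the cGAN must be nearly as large as the corresponding matrices of all $K$ members together.

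## 1 Introduction

A continuous generator with a Gaussian latent vector cannot represent data whose classes are separated. Luzi, Balestriero and Baraniuk [1] prove this and propose one generator per class. They also show that a cGAN [2] is a special case of such an ensemble. In their experiments, an ensemble of narrow generators outperforms a cGAN that has the same depth and more parameters. They suggest that this is because more of the ensemble's parameters can vary with the class.

We ask whether such an advantage exists in what the two models can represent. The topological obstruction does not apply, since a cGAN is given the label. Counting parameters does not help either, since the cGAN has more of them.

To see where parity enters, divide each layer of a cGAN into slots, each as wide as one member. The label can switch off all slots but one. A weight matrix from $a$ slots to $b$ slots consists of $ab$ blocks, so it can store one layer of $ab$ members. The input and the output have one slot each. If no block is wasted, the slot counts must read $1,K,1,K,\dots,K,1$, which requires an odd number of hidden layers. Our main work is to prove that no other encoding avoids this obstruction, even one that rearranges the latent space or lets its weights diverge.

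Our contributions are the following.

- We construct disconnected data that an ensemble generates exactly, and we bound from below every layer of any cGAN of comparable size that matches it (Section 3).
- We determine the cost of converting an ensemble into a cGAN (Section 4.2). With $K=100$ classes, the asymptotic ratio of parameter counts is $50.5,\ 1,\ 5.5,\ 1$ for $H=2,3,4,5$.
- We show that Gaussian mixture GANs obey the same law, but escape it if their latent dimension is multiplied by about $K$ (Section 4.3).

All proofs are in the supplementary material.

## 2 Background and Related Work

### 2.1 Generators, ensembles and cGANs

Let $\sigma$ be the ReLU. An *architecture* with $H\ge1$ hidden layers is a vector of positive widths $\mathbf w=(w_0,\dots,w_{H+1})$. A generator with this architecture is a map
$$G(z)=W_H\,\sigma(\cdots W_1\,\sigma(W_0z+b_1)+b_2\cdots)+b_{H+1},\qquad W_j\in\mathbb R^{w_{j+1}\times w_j}.$$
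It has $|\mathbf w|=\sum_{j=0}^H(w_j+1)w_{j+1}$ parameters. We write $P_G$ for the law of $G(z)$ when $z$ is standard Gaussian.

Fix $K\ge2$ and class probabilities $\pi_1,\dots,\pi_K>0$. An *ensemble* consists of generators $G_1,\dots,G_K$ with $H$ hidden layers and architecture $\mathbf m=(\ell,m,\dots,m)$. It has $K|\mathbf m|$ parameters and generates $P_{\mathcal X}=\sum_k\pi_kP_{G_k}$.

A *cGAN* with architecture $\mathbf w$ is a generator whose bias $b_1$ depends on a label drawn from $\pi$. It has $|\mathbf w|+(K-1)w_1$ parameters. Discriminators play no role in this paper.

**Definition 1 (Matching).** An architecture $\mathbf w$ *matches* an ensemble if $P_{\mathcal X}$ is a weak limit of distributions generated by cGANs with architecture $\mathbf w$.

If $\mathbf w$ does not match, its error in total variation, Jensen–Shannon divergence and Wasserstein distance is bounded away from zero over all choices of weights.

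### 2.2 Earlier comparisons between one network and many

**Disconnected data.** Quantitative bounds for a single generator are given in [3, 4, 5] in terms of its Lipschitz constant, and in [6] in terms of its derivatives. They vanish as the weights grow. They also rely on the connected latent space, which conditioning removes.

**Folding a mixture into one network.** Arora et al. [7] run the members side by side and disable all but one with large negative biases, using an additional layer. Gidel et al. [8] also represent mixtures with width linear in $K$. Such a network has about $K^2m^2$ entries in each hidden weight matrix, whereas the ensemble has $Km^2$.

**Computation in superposition.** Bushnaq and Mendel [9] approximately compress many small networks into one, at a cost governed by their total parameter count. Gibson [10] gives an exact construction with $\sqrt K$ slots per layer. Our Theorem 2 adapts that idea to unequal slot counts, and we do not claim the slot mechanism as new. Adler and Shavit [11] prove lower bounds by counting the bits needed to describe a task. Counts of total information grow linearly in $K$, so they cannot give the growth $K^{1+2/H}$ that we find.

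**Tools.** We use the dimension measure of Shoup and Smolensky [12], which bounds the total size of linear circuits of bounded depth. To bound a single layer, we first adjoin that layer's weights to the ground field. Kivva et al. [13] identify piecewise affine generators from their distributions under injectivity assumptions. Our competing generator need not be injective, so we use the linear independence of iterated integrals instead, as in [14].

## 3 A cGAN cannot compensate for a small layer by widening the others

### 3.1 A disconnected dataset generated by an ensemble

Assume $\ell\ge5H$ and $q:=m-\ell-1\ge2$, and write $[q]=\{1,\dots,q\}$. For $1\le j\le H$, let $U_j$ be the $q\times\ell$ matrix whose $i$-th row has $(1,i,i^2,i^3,i^4)$ in columns $5j-4,\dots,5j$ and zeros elsewhere.

**Definition 2 (Test ensemble).** For $V_k\in\mathbb R^{q\times\ell}$ and $T_{k,1},\dots,T_{k,H}\in\mathbb R^{q\times q}$, let
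$$y_1=\sigma(V_kz-U_1\mathbf 1),\qquad y_j=\sigma\big(T_{k,j-1}y_{j-1}+U_j(\sigma(z)-\mathbf 1)\big)\quad(2\le j\le H),$$
$$G_k(z)=\big(\sigma(z),\ T_{k,H}y_H,\ k\big)\in\mathbb R^m .$$
We choose the entries of all the $V_k$ and $T_{k,j}$ to be algebraically independent over $\mathbb Q$, with $V_k$ sufficiently close to $U_1$ and $T_{k,j}$ sufficiently close to $0$.

This is possible because algebraically independent tuples are dense. Hidden layer $j$ holds $\sigma(z)$, $y_j$ and one idle neuron, so $G_k$ has architecture $\mathbf m$. A *pattern* is a sequence $(S_1,\dots,S_H)$ of subsets of $[q]$, each with at most two elements.

**Lemma 1.** *The sets $\mathcal X_k=G_k(\mathbb R^\ell)$ are closed, connected and pairwise disjoint. For each $k$ and each pattern, there is an open ball in $(0,\infty)^\ell$ on which, for every $j$, the pre-activations of $y_j$ are positive on $S_j$ and negative elsewhere.*

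Thus the data satisfy the disconnected data model of [1]. On the ball in Lemma 1, $G_k$ is affine, with a Jacobian $J$ of rank $\ell$. We call $JJ^\top$ the *local covariance* of that class and pattern.

### 3.2 A matching cGAN must reproduce the local covariances

A *chain* is a sequence $S=(S_1,\dots,S_{H+1})$ of two-element subsets of $[q]$. Write $v_{k,a}$ for row $a$ of $V_k$. For a chain with $S_1=\{a,b\}$, define
$$\Phi_k(S)=\langle v_{k,a},v_{k,b}\rangle\prod_{j=1}^H\operatorname{per}T_{k,j}[S_{j+1},S_j],\tag{1}$$
where $\operatorname{per}$ is the permanent of the indicated $2\times2$ submatrix.

**Lemma 2.** *Each $\Phi_k(S)$ is an integer linear combination of entries of local covariances.*

The Jacobians themselves change when the latent space is rotated, so the distribution does not determine them. The local covariances can be recovered, even in a limit.

**Lemma 3.** *Suppose that $\mathbf w$ has $H$ hidden layers and matches the test ensemble. Then there is a sequence of weights $(W_0^{(\nu)},\dots,W_H^{(\nu)})$ such that every local covariance has the form*
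$$\lim_{\nu\to\infty}J^{(\nu)}J^{(\nu)\top},\qquad J^{(\nu)}=W_H^{(\nu)}E_H\cdots W_1^{(\nu)}E_1W_0^{(\nu)},$$
*for some diagonal $0/1$ matrices $E_j$ that do not depend on $\nu$. In particular, $w_j\ge\ell$ for all $j$.*

### 3.3 Every layer must have room for all the members

**Theorem 1 (Layerwise lower bound).** *Fix $K$, $H$, $C\ge1$ and $\varepsilon\in(0,1)$. There is a constant $\Lambda$ such that the following holds whenever $\Lambda\sqrt m\le\ell\le m/6$. If $\mathbf w$ has $H$ hidden layers, satisfies $|\mathbf w|\le Cm^2$ and matches the test ensemble, then*

*i) $w_jw_{j+1}>(1-\varepsilon)Kq^2$ for every $1\le j\le H$;*

*ii) $\min(w_0,w_1)\,w_1>(1-\varepsilon)K\ell(q-\ell)$.*

The constant $C$ is arbitrary. Hence a shortage in one layer cannot be repaired by enlarging the other layers by any constant factor.

Informally, we treat the weights of an undersized layer as constants. The cGAN then has one layer fewer with which to form products. A positive fraction of the numbers (1) still depend on independent variables from every layer of a member, and their products span too large a space.

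Algebraic independence is only a device of the proof. The distributions matched by one architecture form a closed set, and only finitely many architectures have $|\mathbf w|\le Cm^2$. Since $P_{\mathcal X}$ depends continuously on the parameters, the conclusion holds for an open set of ensembles. This set includes ensembles with rational weights.

## 4 Converting ensembles into cGANs

### 4.1 Packing the members into slots

**Theorem 2.** *Let $a_0,\dots,a_{H+1}$ be positive integers with $a_0=a_{H+1}=1$ and $a_ja_{j+1}\ge K$ for $0\le j\le H$. For every ensemble and every bounded $Z\subset\mathbb R^\ell$, some cGAN with architecture*
$$(\ell,\ a_1m+K,\ \dots,\ a_Hm+K,\ m)$$
*outputs $G_k(z)$ for all labels $k$ and all $z\in Z$.*

As $Z$ grows, the total variation error tends to zero, so this architecture matches every ensemble. Theorem 1 shows that the conditions $a_ja_{j+1}\ge K$ are also necessary when $\sqrt m\ll\ell\ll m$.

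### 4.2 The cost depends on the parity of the depth

Consider the architectures with $H$ hidden layers and $w_0=\ell$ that match every ensemble. Let $\rho$ be the smallest cGAN parameter count among them, divided by $K|\mathbf m|$.

**Theorem 3 (Parity law).** *Fix $K$ and $H$, and let $m\to\infty$ with $\ell/\sqrt m\to\infty$ and $\ell/m\to0$.*

*i) If $H$ is odd, then $\rho\to1$.*

*ii) If $H$ is even and $\kappa=K^{2/H}$, then*
$$\frac{1+\kappa}{2}\le\liminf\rho\le\limsup\rho\le\Big(1+\frac1\kappa\Big)^2\,\frac{1+\kappa}{2}.$$
*If $\kappa$ is an integer, then $\rho\to(1+\kappa)/2$.*

At odd depth, one class-dependent bias is as expressive as completely separate weights, at the same asymptotic size. At even depth, the ensemble is smaller by a factor that is unbounded in the number of classes. The lower bounds already hold for matching the test ensemble alone.

The shape of the cGAN matters. Theorem 1 with $j=H$ gives $w_H\ge(1-o(1))Km$. A cGAN whose hidden layers all have the same width therefore needs width about $Km$ at every depth, although $\sqrt K\,m$ would equalize the hidden weight counts.

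A dependence on parity remains when the cGAN may choose its latent dimension. Define $\rho^*$ like $\rho$, but with $w_0$ unrestricted.

**Corollary 1.** *Let $\ell=\lfloor m/6\rfloor$ and $m\to\infty$. Then $\limsup\rho^*\le1$ for odd $H$, and $\liminf\rho^*\ge K^{1/H}/10$ for even $H$.*

### 4.3 Consequences for other architectures

**GM-GANs.** A Gaussian mixture GAN [15] draws a label $k$ and feeds $R_kz+\mu_k$ to a shared generator, where $R_k$ is any $w_0\times w_0$ matrix. This adds $Kw_0(w_0+1)$ parameters. We define matching and the parameter ratio as before.

**Theorem 4.** *The conclusions of Theorem 3 hold for GM-GANs with latent dimension $\ell+K$. For GM-GANs with latent dimension $K(\ell+1)$, the ratio tends to $1$ for every $H$ in the same limit.*

The larger latent space costs only $o(m^2)$ parameters. At even depth, it reduces the size of the whole generator by an asymptotic factor of at least $(1+\kappa)/2$.

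**Single generators.** An unconditional generator is a cGAN whose biases coincide. We give it one additional latent coordinate with which to choose the class.

**Theorem 5.** *The lower bounds of Theorem 3 hold for single generators with latent dimension $\ell+1$. For $H=2$, their ratio tends to $(1+K)/2$.*

### 4.4 What the results leave open

Our theorems concern fully connected networks, and they count zero weights as parameters. They say nothing about training, so they do not explain the convolutional experiments of [1]. They show that an undersized cGAN has positive error, but they do not estimate that error. Equal depth is essential, as the remark after the proof of Theorem 4 shows.

We have not determined the exact ratio for non-integer $\kappa$, or for single generators with $H\ne2$. For $\rho^*$ at even depth, the exponent of $K$ lies between $1/H$ and $2/H$.

## References

[1] L. Luzi, R. Balestriero, R. G. Baraniuk. Ensembles of generative adversarial networks for disconnected data. arXiv:2006.14600, 2020.

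[2] M. Mirza, S. Osindero. Conditional generative adversarial nets. arXiv:1411.1784, 2014.

[3] U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: a no GAN's land. ICML, 2020.

[4] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.

[5] T. Issenhuth, U. Tanielian, J. Mary, D. Picard. Unveiling the latent space geometry of push-forward generative models. ICML, 2023.

[6] E. Tam, Q. Liu, B. Engelhardt, R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

[7] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[8] G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo, Y. Bachrach. A limited-capacity minimax theorem for non-convex games. arXiv:2002.05820, 2020.

[9] L. Bushnaq, J. Mendel. Circuits in superposition: compressing many small neural networks into one. LessWrong, 2024.

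[10] A. Gibson. Ping pong computation in superposition. LessWrong, 2025 (cited from memory).

[11] M. Adler, N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

[12] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. Computational Complexity 6, 1997.

[13] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.

[14] M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh, A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. Conference on Algebraic Informatics, 2011.

[15] M. Ben-Yosef, D. Weinshall. Gaussian mixture generative adversarial networks for diverse datasets, and the unsupervised clustering of images. arXiv:1808.10356, 2018.

---

# Supplementary Material

## A Proofs

**Proof of Lemma 1.** The set $\mathcal X_k$ is a finite union of affine images of closed polyhedra, so it is closed. It is connected because $G_k$ is continuous. The last coordinate separates the classes.

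Fix a pattern, and first take $V_k=U_1$ and $T_{k,j}=0$. For $z\in(0,\infty)^\ell$, the $i$-th pre-activation of $y_j$ is $f_j(i)$, where $f_j$ is the polynomial whose coefficients are coordinates $5j-4,\dots,5j$ of $z-\mathbf 1$. For small $\eta>0$, we can choose $z\in(0,\infty)^\ell$ so that
$$f_j(x)=\eta\Big(\tfrac12-\prod_{a\in S_j}(x-a)^2\Big)\qquad\text{for all }j.$$
This is positive on $S_j$ and negative at all other integers. These strict inequalities survive small changes of $z$, $V_k$ and $T_{k,j}$. There are finitely many patterns, so one neighborhood of the weights works for all of them. ∎

**Proof of Lemma 2.** We drop the index $k$. Consider a pattern $(S_1',\dots,S_H')$, and let $D_j$ be the diagonal indicator matrix of $S_j'$. The Jacobian of $T_Hy_H$ is
$$F=QD_1V+F_0,\qquad Q=T_HD_H\cdots T_2D_2T_1,$$
where $Q$ and $F_0$ do not depend on $D_1$. The matrix $FF^\top$ is a block of the local covariance.

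Let $\Delta_j$ denote the signed sum $\sum_{S_j'\subseteq S_j}(-1)^{|S_j'|}$. Since $|S_j|=2$, it annihilates every affine function of $D_j$. For a symmetric matrix $X$, write $X_{\{a,b\}}=X_{ab}$, and put $B_{\{a,b\}}=e_ae_b^\top+e_be_a^\top$. Direct expansion gives
$$\Delta_j(D_jXD_j)=X_{S_j}B_{S_j},\qquad (T_jB_{S_j}T_j^\top)_{S_{j+1}}=\operatorname{per}T_j[S_{j+1},S_j].$$
Hence $\Delta_1(FF^\top)=(VV^\top)_{S_1}\,QB_{S_1}Q^\top$. Applying $\Delta_2,\dots,\Delta_H$ in turn and reading the entry $S_{H+1}$ gives (1). ∎

For Lemma 3 we need a fact about Gaussian integrals. Call $g$ a *slice function* if
$$g(t)=\mathbb P\big(\langle u_i,\xi\rangle\le\theta_i(t)\text{ for all }i\big),$$
where $\xi$ is a standard Gaussian vector of some dimension, there are finitely many vectors $u_i$, and each $\theta_i$ is affine.

**Lemma 4.** *Let $g_1,\dots,g_N$ be slice functions, and let $r_1,\dots,r_N$ be real polynomials of degree exactly two. Then $\sum_\alpha e^{r_\alpha}g_\alpha$ is not almost everywhere equal to $1$ on any interval.*

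**Proof.** Consider words $\omega$ whose letters are real polynomials of degree exactly two with no constant term. Define $I_\emptyset=1$ and $I_{r\omega}(t)=\int_0^te^{r}I_\omega$.

*Step 1: every interval has a subinterval on which a given slice function $g$ is a real linear combination of the $I_\omega$.* We use induction on the dimension of $\xi$. Normalize each nonzero $u_i$ to length one. Pass to a subinterval on which each constraint with $u_i=0$ is always true or always false. This settles dimension zero.

Shrink the interval further, so that any two parallel bounding hyperplanes are always distinct or always equal. Then either $g=0$, or we can delete redundant constraints until all bounding hyperplanes are distinct. In the latter case,
$$g'(t)=\sum_i\theta_i'\,(2\pi)^{-1/2}e^{-\theta_i(t)^2/2}\,\tilde g_i(t),$$
where $\tilde g_i(t)$ is the probability of the other constraints given $\langle u_i,\xi\rangle=\theta_i(t)$. Each $\tilde g_i$ is a slice function in one dimension fewer. Terms with $\theta_i'=0$ vanish, and the other exponents have degree exactly two. The claim follows by induction and integration.

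*Step 2: there is no relation.* By a *relation* we mean a finite formal sum $\sum p_{r,\omega}e^rI_\omega$ that vanishes on an interval. Here $r$ ranges over real polynomials of degree at most two with no constant term, and the $p_{r,\omega}$ are polynomials, not all zero.

Suppose that a relation exists. Choose one whose greatest word length $d$ is minimal. Among these, choose one with the fewest *top terms*, meaning nonzero terms with $|\omega|=d$. After multiplying by an exponential, some top term has $r=0$.

Differentiation replaces a top coefficient $p$ by $p'+r'p$, which is nonzero when $r\ne0$. Repeated differentiation thus removes exactly the top terms with $r=0$. By minimality, all top terms have $r=0$. Differentiate until their coefficients are constants $c_\omega$, not all zero. If $d=0$, this is a contradiction.

If $d\ge1$, differentiate once more. No word of length $d$ remains, so the result is formally zero by the minimality of $d$. Take a word $r\omega$ of length $d$ with $c_{r\omega}\neq0$. The coefficient of $e^rI_\omega$ in the result is $p'+r'p+c_{r\omega}$ for some polynomial $p$. This is nonzero because $\deg r'=1$, a contradiction.

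*Step 3.* Suppose that $\sum_\alpha e^{r_\alpha}g_\alpha-1=0$ almost everywhere on an interval. On a subinterval, we expand each $g_\alpha$ by Step 1, and the identity then holds everywhere by continuity. The coefficient of $e^0I_\emptyset$ is $-1$, which contradicts Step 2. ∎

**Proof of Lemma 3.** Take a sequence of cGANs whose distributions converge weakly to $P_{\mathcal X}$. Let $\alpha$ range over pairs consisting of a label $k(\alpha)$ and an on/off assignment to the hidden neurons. The latent vectors that realize $\alpha$ form a cell defined by a fixed number of affine inequalities. On this cell, the network is an affine map $\zeta\mapsto J_\alpha^{(\nu)}\zeta+c_\alpha^{(\nu)}$, with $J_\alpha^{(\nu)}$ of the stated form.

We first pass to a limit. Normalize the coefficient vector of each nontrivial inequality, and take a subsequence along which all these vectors converge. The indicator of each cell then converges almost everywhere to that of a closed polyhedron $P_\alpha$. Discard the $P_\alpha$ of measure zero.

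For each remaining $\alpha$, the pair $(J_\alpha^{(\nu)},c_\alpha^{(\nu)})$ is bounded. Otherwise, along a subsequence, its norm diverges and its normalization converges to a nonzero affine map. The output would then tend to infinity almost everywhere on $P_\alpha$, contradicting tightness. So we may assume that each pair converges to some $(J_\alpha,c_\alpha)$. By almost everywhere convergence, these limiting affine pieces generate $P_{\mathcal X}$ exactly.

Now fix a class $k$ and a pattern, with ball $O$ and Jacobian $J$. Let $\Pi$ be the affine hull of $G_k(O)$. We use the first $\ell$ coordinates $x$ as coordinates on $\Pi$. If $G_{k'}(z)\in G_k(O)$, then $k'=k$ and $z\in O$. Thus $P_{\mathcal X}$ has density $\pi_k\varphi(x)$ on $G_k(O)$, where $\varphi$ is the standard Gaussian density.

Consider a piece $\alpha$ that gives $G_k(O)$ positive mass. Its affine map sends a set of positive measure into $\Pi$, so it sends the whole latent space into $\Pi$. It maps onto $\Pi$, because $P_{\mathcal X}$ has a density on $G_k(O)$. Therefore $J_\alpha=JA_\alpha$, where $A_\alpha$ consists of the first $\ell$ rows of $J_\alpha$ and has rank $\ell$.

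Put $\Sigma_\alpha=A_\alpha A_\alpha^\top$, and let $\bar c_\alpha$ consist of the first $\ell$ coordinates of $c_\alpha$. Let $\varphi_\alpha$ be the density of $\mathcal N(\bar c_\alpha,\Sigma_\alpha)$, and let $\xi_\alpha$ be standard Gaussian on $\ker A_\alpha$. Summing over these pieces gives, for almost every $x\in O$,
$$\pi_k\varphi(x)=\sum_\alpha\pi_{k(\alpha)}\,\varphi_\alpha(x)\;\mathbb P\big(A_\alpha^\top\Sigma_\alpha^{-1}(x-\bar c_\alpha)+\xi_\alpha\in P_\alpha\big).\tag{2}$$

Suppose that no $\Sigma_\alpha$ is the identity. Choose $u$ with $u^\top(I-\Sigma_\alpha^{-1})u\ne0$ for all $\alpha$ in (2). By Fubini's theorem, (2) holds almost everywhere on some segment $x_0+tu$ in $O$. Along this segment, the probabilities are slice functions, and each $\log(\varphi_\alpha/\varphi)$ has degree exactly two. Dividing by $\pi_k\varphi$ contradicts Lemma 4.

Hence some $\Sigma_\alpha$ equals $I$, and $J_\alpha J_\alpha^\top=JJ^\top$. This matrix has rank $\ell$, so every width is at least $\ell$. ∎

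The individual weights in Lemma 3 may diverge. We therefore work in an ultrapower $\mathbb L$ of $\mathbb R$, the ordered field of real sequences modulo a nonprincipal ultrafilter. An element is *finite* if its absolute value is bounded by a real number. The standard part $\operatorname{st}$ is a ring homomorphism from the finite elements to $\mathbb R$, and it sends a convergent sequence to its limit. Leading monomials are taken in a fixed lexicographic order.

**Lemma 5.** *Let $\mathbb F\subset\mathbb R$ be a field, and let $\mathcal T\subset\mathbb R$ be a finite set that is algebraically independent over $\mathbb F$. Let $\mathbb K\subset\mathbb L$ be an extension of $\mathbb F$ of transcendence degree at most $\tau$. Then there is $\mathcal B\subseteq\mathcal T$ with $|\mathcal T\setminus\mathcal B|\le\tau$ and the following property. If the standard parts of finite elements $x_1,\dots,x_N\in\mathbb L$ are nonzero polynomials in $\mathbb F[\mathcal B]$ with distinct leading monomials, then the $x_i$ are linearly independent over $\mathbb K$.*

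**Proof.** The standard parts of the finite elements of $\mathbb K$ form a field $\mathbb K_0\supseteq\mathbb F$. Polynomial relations over $\mathbb F$ pass to standard parts, so $\operatorname{trdeg}(\mathbb K_0/\mathbb F)\le\tau$. Let $\mathcal B$ be a maximal subset of $\mathcal T$ that is algebraically independent over $\mathbb K_0$. Then
$$|\mathcal T|\le\operatorname{trdeg}(\mathbb K_0(\mathcal T)/\mathbb F)\le\tau+|\mathcal B|.$$
Given a nontrivial relation $\sum\lambda_ix_i=0$ over $\mathbb K$, divide by the $\lambda_i$ of largest absolute value and take standard parts. This gives a nontrivial relation over $\mathbb K_0$ among polynomials with distinct leading monomials, which is impossible. ∎

**Proof of Theorem 1.** The positive constants $c$ and $C'$ depend only on $K,H,C,\varepsilon$ and may change from line to line. Taking $\Lambda$ large makes $\ell$ and $m$ as large as we need. We have $q\ge4\ell$ and $q\ge m/2$. Put
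$$\delta=\varepsilon^{2^{H+1}},\qquad n=\Big\lfloor\frac{\delta q}{16(H+1)}\Big\rfloor,$$
so that $cm\le n\le m$.

The sequences of Lemma 3 define matrices $\hat W_0,\dots,\hat W_H$ over $\mathbb L$. Let $\Gamma=\hat W_0\hat W_0^\top$. By Lemmas 2 and 3, $\Phi_k(S)=\operatorname{st}\hat\Phi_k(S)$, where $\hat\Phi_k(S)$ is an integer combination of entries of matrices
$$\hat W_HE_H\cdots\hat W_1E_1\,\Gamma\,E_1\hat W_1^\top\cdots E_H\hat W_H^\top .$$
A product of $n$ elements $\hat\Phi_k(S)$ is therefore an integer polynomial that is homogeneous of degree $2n$ in each of $\hat W_1,\dots,\hat W_H$ and of degree $n$ in $\Gamma$.

There are at most $(e(N+d)/d)^d$ monomials of degree $d$ in $N$ variables. Each $\hat W_i$ has at most $Cm^2$ entries. Also $w_1\le Cm^2/w_2\le Cm^2/\ell$, so $\Gamma$ has at most $C^2m^4/\ell^2$ entries. The numbers of relevant monomials are thus at most
$$(C'm^2)^{n}\ \text{ for each }\hat W_i,\qquad (C'm^3/\ell^2)^n\ \text{ for }\Gamma.\tag{3}$$

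We regard the entries of $T_{k,1},\dots,T_{k,H}$ as the edges of a graph with $H+1$ layers of $q$ vertices. A *path* has one vertex in each layer. Two chains are *disjoint* if they share no vertex in any layer. The leading monomial of a $2\times2$ permanent is a perfect matching. Hence the leading monomial of the product of the permanents in (1) is the edge set of two disjoint paths that cover $S$.

*Part i).* Suppose that $w_jw_{j+1}\le(1-\varepsilon)Kq^2$ for some $j\ge1$. Apply Lemma 5 with the following choices:

- $\mathbb F$ is generated over $\mathbb Q$ by the entries of all the $V_k$;
- $\mathcal T$ is the set of entries of all the $T_{k,i}$;
- $\mathbb K$ is generated over $\mathbb F$ by the entries of $\hat W_j$.

By (3), all products of $n$ elements $\hat\Phi_k(S)$ lie in a $\mathbb K$-vector space of dimension at most
$$(C'm^{2H+1}/\ell^2)^n.\tag{4}$$

Choose a class and a path uniformly at random. A given element of $\mathcal T$ is used with probability $1/(Kq^2)$. So with probability at least $\varepsilon$, all edges of the path lie in $\mathcal B$. Fix a class $k$ in which such paths have density at least $\varepsilon$.

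Draw two independent uniform paths in this class. By the Cauchy–Schwarz inequality, applied once for each layer, with probability at least $\delta$ all $2^{H+1}$ paths obtained by mixing their vertices have their edges in $\mathcal B$. The two paths share a vertex with probability at most $(H+1)/q\le\delta/2$. Hence at least a fraction $\delta/2$ of all chains are *good*, meaning that every element of $\mathcal T$ occurring in (1) lies in $\mathcal B$. The inner product in (1) is a nonzero element of $\mathbb F$.

Given fewer than $n$ chains, a uniform chain meets one of them with probability at most $(H+1)\cdot2n\cdot2/q\le\delta/4$. So there are at least $\big(\frac\delta4\binom q2^{H+1}\big)^n$ sequences of $n$ pairwise disjoint good chains.

For such a sequence, the leading monomial of the product of the $\Phi_k(S)$ is the edge set of $2n$ disjoint paths. It determines these paths, so it arises from at most $(2n)!\le(2n)^{2n}$ sequences. The number of distinct leading monomials is therefore at least
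$$\left(\frac{\delta}{16n^2}\binom q2^{H+1}\right)^n\ge(cm^{2H})^n.$$
By Lemma 5, this number is at most (4). Thus $\ell^2\le C'm$, which is false for large $\Lambda$.

*Part ii).* Suppose that $\min(w_0,w_1)w_1\le(1-\varepsilon)K\ell(q-\ell)$. Call $\{a,b\}$ a *band pair* if $\ell<b\le q$ and $b-\ell\le a<b$. There are $\ell(q-\ell)$ band pairs, and each index belongs to at most $2\ell$ of them. Let $\mathcal T$ consist of the entries of all the $T_{k,i}$, together with $\langle v_{k,a},v_{k,b}\rangle$ for all classes and band pairs.

This set is algebraically independent over $\mathbb Q$. Indeed, any $\ell$ consecutive rows of $V_k$ form a basis. So each row after the first $\ell$ is a rational function of the preceding $\ell$ rows and of its inner products with them. The $\ell^2$ entries of the first $\ell$ rows and the $\ell(q-\ell)$ band products therefore generate the same field as the $q\ell$ independent entries of $V_k$, and they are equal in number.

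Apply Lemma 5 with $\mathbb F=\mathbb Q$ and with $\mathbb K$ generated by the entries of $\Gamma$. The transcendence degree of $\mathbb K$ is at most $\min(w_0w_1,w_1^2)$. By (3), all products of $n$ elements $\hat\Phi_k(S)$ lie in a $\mathbb K$-vector space of dimension at most $(C'm^{2H})^n$.

Choose a class uniformly, and a chain uniformly among those with $S_1$ a band pair. A given band product occurs in (1) with probability $1/(K\ell(q-\ell))$. A given entry of some $T_{k,i}$ occurs with probability at most
$$\frac1K\cdot\frac2{q-\ell}\cdot\frac2q\le\frac1{K\ell(q-\ell)}.$$
Hence in some class, at least a fraction $\varepsilon$ of these chains are good.

Such a random chain meets one of fewer than $n$ given chains with probability at most $(H+1)\cdot2n\cdot2/(q-\ell)\le\delta/3\le\varepsilon/2$. So there are at least $\big(\frac\varepsilon2\ell(q-\ell)\binom q2^H\big)^n$ sequences of $n$ pairwise disjoint good chains.

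The leading monomial of a product determines the $2n$ paths as before. Its band variables now also determine how the paths are paired. It therefore arises from at most $n!\le n^n$ sequences, and there are at least $(c\,\ell\,m^{2H})^n$ distinct leading monomials. Lemma 5 gives $\ell\le C'$, which is false for large $\Lambda$. ∎

**Proof of Theorem 2.** The $K$ additional neurons of the first hidden layer have zero weights and bias $e_k$. Each later hidden layer copies them. Through these neurons, every layer can receive an arbitrary class-dependent bias.

Divide the other neurons of hidden layer $j$ into $a_j$ slots of size $m$, and regard the input and the output as one slot each. Assign class $k$ to the slot
$$s_j(k)=\begin{cases}(k-1)\bmod a_j,&j\text{ even},\\ \lfloor(k-1)a_j/K\rfloor,&j\text{ odd}.\end{cases}$$
Suppose that $k$ and $k'$ share a slot in an odd layer $j$ and in an adjacent layer $j'$. Then $|k-k'|<K/a_j\le a_{j'}$ and $k\equiv k'\pmod{a_{j'}}$, so $k=k'$. We can therefore place the $j$-th weight matrix of $G_k$ in the block of $W_j$ that leads from slot $s_j(k)$ to slot $s_{j+1}(k)$. Unused blocks are zero.

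For label $k$, give slot $s_j(k)$ the bias of $G_k$, and give every other slot the bias $-M$. Suppose that layer $j$ holds the activations of $G_k$ in slot $s_j(k)$ and zeros in the other slots. Then slot $s_{j+1}(k)$ receives the correct pre-activation. The other slots receive $-M$ plus a quantity that is bounded on $Z$ independently of $M$. For large $M$ they output zero, and the claim follows by induction on $j$. ∎

**Proof of Theorem 3.** The ensemble has $(1+o(1))HKm^2$ parameters. The cGAN of Theorem 2 has $(1+o(1))m^2\sum_{j=1}^Ha_ja_{j+1}$.

For odd $H$, take $a_j=1$ for even $j$ and $a_j=K$ for odd $j$. The sum is $HK$. For $H=2h$, we have $\kappa^h=K$, and we take
$$a_{2i}=\lceil\kappa^i\rceil,\qquad a_{2i+1}=\lceil\kappa^{h-i}\rceil\qquad(0\le i\le h).$$
Without the ceilings, $a_ja_{j+1}$ is $K$ for even $j$ and $K\kappa$ for odd $j$, so the sum is $hK(1+\kappa)$. Each ceiling costs a factor of at most $1+1/\kappa$, and it costs nothing if $\kappa$ is an integer. This proves the upper bounds.

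An optimal architecture therefore has $O(m^2)$ parameters, and Theorem 1 applies with every fixed $\varepsilon$ once $m$ is large. Writing $p_j=w_jw_{j+1}$ and using $w_0=\ell$, we obtain
$$p_j\ge(1-o(1))Km^2\quad(1\le j\le H),\qquad w_1\ge(1-o(1))Km.\tag{5}$$
Summing the $p_j$ proves i).

For $H=2h$, since $w_{H+1}=m$, we have the identity
$$p_1p_3\cdots p_{2h-1}=\frac{w_1}{m}\,p_2p_4\cdots p_{2h}.\tag{6}$$
By (5), (6) and the inequality of arithmetic and geometric means,
$$p_1+p_3+\dots+p_{2h-1}\ge(1-o(1))\,h\,K^{1/h}\,Km^2 .$$
The even terms add at least $(1-o(1))hKm^2$. Dividing by $(1+o(1))2hKm^2$ proves ii). ∎

**Proof of Corollary 1.** For odd $H$, the alternating choice of the $a_j$ uses $(1+o(1))K(\ell m+Hm^2)$ parameters, as does the ensemble.

For $H=2h$, an optimal architecture again has $O(m^2)$ parameters. Theorem 1 gives
$$p_j\ge(1-o(1))\tfrac{25}{36}Km^2\quad(1\le j\le H),\qquad w_1^2\ge(1-o(1))\tfrac19Km^2 .$$
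By (6), the odd terms sum to at least $(1-o(1))\,h(\sqrt K/3)^{1/h}\cdot\frac{25}{36}Km^2$. The ensemble has at most $(1+o(1))\frac{13}6hKm^2$ parameters. Hence
$$\liminf\rho^*\ge\tfrac13\cdot\tfrac{25}{36}\cdot\tfrac6{13}\,K^{1/H}>K^{1/H}/10.\qquad∎$$

**Proof of Theorem 4.** A GM-GAN can set $K$ latent coordinates equal to $e_k$, and so it simulates a cGAN. This gives the upper bounds of Theorem 3 for both latent dimensions.

With latent dimension $K(\ell+1)$, it can also place $z$ in the $k$-th of $K$ input slots and zeros in the others. The proof of Theorem 2 then works with $a_0=K$. For even $H$, take $a_j=K$ for even $j$ and $a_j=1$ for odd $j$. This gives the ratio $1+o(1)$.

For the lower bounds, Lemma 3 holds with $W_0$ replaced by $W_0R_{k(\alpha)}$, by the same proof. In the proof of Theorem 1, $\Gamma$ is replaced by the $K$ matrices $\hat W_0\hat R_k\hat R_k^\top\hat W_0^\top$. They have $Kw_1^2$ entries, which changes only the constant in (3). So part i) holds, and the ratio is at least $1-o(1)$ for both latent dimensions.

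These matrices generate a field of transcendence degree at most $w_0w_1+Kw_0^2$. Thus part ii) becomes
$$w_0w_1+Kw_0^2>(1-\varepsilon)K\ell(q-\ell).$$
For $w_0=\ell+K$, we have $Kw_0^2=o(\ell m)$. So (5) holds, and the rest of the proof of Theorem 3 is unchanged. ∎

**Remark.** A cGAN can create the $K$ input slots itself with one additional hidden layer of $K(\ell+1)$ neurons. This layer holds the label and, in slot $k$, a translate of $z$ that is positive on $Z$. A cGAN with $H+1$ hidden layers therefore also attains the ratio $1+o(1)$ when $H$ is even.

**Proof of Theorem 5.** The bounds (5) remain valid for $w_0=\ell+1$, which proves the first claim.

For $H=2$, we use the selector of [7]. Let $2(K-1)$ first-layer neurons form steep ramps in the additional latent coordinate, located at the Gaussian quantiles of the partial sums of $\pi$. Outside an event of arbitrarily small probability, an affine function of these ramps equals a one-hot label with law $\pi$ that is independent of $z$.

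Run the $K$ members side by side in both hidden layers. In the second layer, use the label to switch off all members but one, and let $K$ further neurons carry the label to the output bias. As in Theorem 2, the total variation error can be made arbitrarily small. Both hidden widths are $Km+O(K)$, so the network has $(1+o(1))(K^2+K)m^2$ parameters. The ensemble has $(1+o(1))2Km^2$, and the ratio tends to $(1+K)/2$. ∎
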